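# A Convergence Criterion for Multiplicative Updates inside ADMM and Its Applications to Box-Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, apart from one borderline case, which smooth multiplicative updates can replace the primal minimization in the alternating direction method of multipliers (ADMM) for box-constrained least squares with a convex regularizer. An update multiplies each variable by $\omega(s)$, where $s$ is a fixed step size times the partial derivative and $\omega$ is a $C^2$ function with $\omega(0)=1$, $\omega'(0)=-1$. We call $\omega$ stable if one problem-independent smallness condition on the steps guarantees convergence whenever a Kuhn–Tucker pair exists. Provided $\omega''(0)\ne3$, we prove that $\omega$ is stable exactly when $\omega(s)\ge e^{-s}$ near zero and $\omega''(0)<3$. Thus $1/(1+s)$ is stable, whereas $1-s$ and $(2-s)/(2+s)$ can cycle with arbitrarily small steps. We also study the surrogate-based ADMM that Teng et al. suggested for computed tomography. With equal surrogate weights and a second-difference regularizer, it fails for an open set of strictly convex three-pixel data, for every sufficiently small penalty parameter and every fixed number of inner iterations. A modification that selects its own step size converges with one inner iteration whenever a Kuhn–Tucker pair exists.

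## 1. Introduction

Many tasks in computed tomography (CT), deconvolution, and classification take the form

$$\min_{0\le X\le C}P(X)=F(X)+h(RX),\qquad F(X)=\|AX-Y\|^2, \tag{1}$$

where $C\in(0,+\infty]^N$ and $h$ is closed, proper, and convex. The typical choice is $h=\beta\|\cdot\|_1$.

When $h=0$, one can split the gradient as $g=D-U$ with $U,D\ge0$ and iterate

$$X_j\leftarrow\min\{C_j,\;X_jU_j/D_j\}. \tag{2}$$

This pattern includes the image space reconstruction algorithm [2], the Lee–Seung updates [3], and the method of Lantéri et al. [4]. Teng et al. [1] derived a monotone version for arbitrary $A$, $Y$, and $C$. The ratio can be read in three ways:

$$\frac UD=1-\frac gD=\frac1{1+g/U}=\frac{1-g/(U+D)}{1+g/(U+D)}. \tag{3}$$

Holding $D$, $U$, or $U+D$ constant gives the factors $1-s$, $1/(1+s)$, and $(2-s)/(2+s)$, with $s$ proportional to $g$. For small steps all three decrease $F$, as does $e^{-s}$; see also [5].

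For nonsmooth $h$, Section 4.4 of [1] suggests placing (2) inside ADMM, without a convergence analysis. Related combinations are used in emission tomography [6, 7]. The available theory does not decide whether this is sound.

- Inexact ADMM converges under summable errors [8], which a fixed number of inner steps does not guarantee.
- Liu, Xu, and Yin [9] allow a fixed number of inner steps, but use strong convexity and a uniform linear rate for the inner solver. Multiplicative updates lose such a rate near the boundary.
- Variable-metric ADMM [10] assumes monotone metrics, whereas $\operatorname{diag}(D_j/X_j)$ can oscillate.
- Bregman primal-dual methods [11–13] cover the factor $e^{-s}$. They cover no other normalized factor, because mirror steps with a fixed kernel force $\omega(s+s')=\omega(s)\omega(s')$.

We show that the choice of factor decides the outcome. For normalized $C^2$ factors with $\omega''(0)\ne3$, small steps in the sense of Definition 4 guarantee convergence on all problems with a Kuhn–Tucker (KT) pair if and only if

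$$\omega(s)\ge e^{-s}\ \text{ near }0\qquad\text{and}\qquad\omega''(0)<3. \tag{4}$$

Of the three readings in (3), only the second passes. We then show that the state-dependent scheme of [1] fails on a three-pixel example, and we repair it.

Combining a Kullback–Leibler distance with descent of the objective is an idea from [5], and the augmented Lagrangian is used as a Lyapunov function in [9]. Cycles built from roots of unity appear in the study of the heavy-ball method [14]. In games, linear and exponential weights can behave differently for large steps [15], and weights without extrapolation fail to converge in zero-sum games [16]. We know of no earlier characterization such as (4).

## 2. Methodology

Vector inequalities, absolute values, and positive and negative parts are taken entrywise. We write

$$Q=2A^TA+\rho R^TR,\qquad \mathrm{KL}(Z,X)=\sum_j\Big(Z_j\log\frac{Z_j}{X_j}-Z_j+X_j\Big),$$

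and $\|\Delta\|_Q^2=\Delta^TQ\Delta$. The augmented Lagrangian with penalty parameter $\rho>0$ is

$$\mathcal L(X,V,\lambda)=F(X)+h(V)+\langle\lambda,RX-V\rangle+\frac\rho2\|RX-V\|^2 .$$

### 2.1. The Iteration

**Definition 1 (rule).** A rule is a positive $C^2$ function $\omega$ on a neighborhood of $0$ with $\omega(0)=1$ and $\omega'(0)=-1$.

**Algorithm 2.** Choose $\tau>0$, a point $0<X^0\le C$, and any $\lambda^0$. For $t=0,1,\dots$:

1. $V^{t+1}=\arg\min_V\mathcal L(X^t,V,\lambda^t)$.
2. $X_j^{t+1}=\min\{C_j,\,X_j^t\,\omega(\tau g_j^t)\}$, where $g^t=\nabla_X\mathcal L(X^t,V^{t+1},\lambda^t)$.
3. $\lambda^{t+1}=\lambda^t+\rho(RX^{t+1}-V^{t+1})$.

Separate fixed step sizes for the coordinates reduce to this form by rescaling the variables.

### 2.2. Small Steps and Stability

**Assumption 3.** There is a KT pair $(X^*,\lambda^*)$. That is, $\lambda^*\in\partial h(RX^*)$, and $X^*$ minimizes $F(X)+\langle\lambda^*,RX\rangle$ over the box.

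This always holds for $h=\beta\|\cdot\|_1$. We denote the optimal value by $P^*$.

**Definition 4 (stability).** A run of Algorithm 2 is *$\varepsilon$-small* if every step satisfies

$$\tau\|g^t\|_\infty\le\varepsilon,\qquad \tau Q\preceq\varepsilon\operatorname{diag}(1/X_j^t). \tag{5}$$

A rule is *stable* if there is $\varepsilon>0$ such that, on every problem satisfying Assumption 3, the iterates $X^t$ of every $\varepsilon$-small run converge to a solution.

The second inequality in (5) is the usual surrogate condition with a safety factor $\varepsilon$. For any rule and small $\varepsilon$, it ensures that step 2 does not increase $\mathcal L$. Monotonicity therefore cannot distinguish stable rules from unstable ones.

## 3. Convergence

We first establish four lemmas. The first two lead to convergence. They assume that, for some $M\in[1,3/2)$ and all $|s|\le\varepsilon$,

$$\omega(s)\ge e^{-s},\qquad \omega(s)-1+s\le Ms(1-\omega(s)),\qquad 0\le s(1-\omega(s))\le2s^2. \tag{6}$$

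**Lemma 5.** *Let $0<x\le C_j$, $0\le z\le C_j$, and $|s|\le\varepsilon$. Put $x^+=\min\{C_j,x\omega(s)\}$ and $\Delta=x^+-x$. Under (6), $\Delta^2\le-2xs\Delta$ and*

$$\mathrm{KL}(z,x^+)-\mathrm{KL}(z,x)\le s(z-x)-Ms\Delta. \tag{7}$$

*Proof.* The first claim follows from $s\Delta\le0$ and $|\Delta|\le2x|s|$. The left side of (7) equals $\Delta-z\log(x^+/x)$. Without truncation, (6) gives $-z\log\omega(s)\le zs$ and $\Delta+sx\le-Ms\Delta$, which add up to (7).

With truncation, $s<0$ and $\Delta=\vartheta x(\omega(s)-1)$ for some $\vartheta\in[0,1]$. Both sides of (7) are affine in $z$, so it suffices to check the endpoints. At $z=0$,
$$\Delta+sx\le\vartheta x(\omega(s)-1+s)\le-Ms\Delta.$$
At $z=C_j=x^+$, the left side is nonpositive and the right side is $(1-M)s\Delta\ge0$. □

Fix $\kappa\in(M-1,1/2)$ and $\nu>0$ with $\kappa(1+\nu)<1/2$. For $t\ge1$ define

$$G^t=F(X^t)+h(V^t)+\langle\lambda^*,RX^t-V^t\rangle-P^*,$$
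$$J^t=\frac1{2\rho}\|\lambda^t-\lambda^*\|^2+\kappa\big(\mathcal L(X^t,V^t,\lambda^t)-P^*\big).$$

Assumption 3 gives $G^t\ge0$. Completing the square then gives $J^t\ge\|\lambda^t-\lambda^*\|^2/(4\rho)$.

**Lemma 6.** *Assume (6) and*

$$\varepsilon(1+3\kappa+2\kappa/\nu)<\kappa+1-M. \tag{8}$$

*Let step $t\ge1$ satisfy (5), and put $\Delta=X^{t+1}-X^t$ and $r=RX^t-V^{t+1}$. For every solution $Z$ of (1),*

$$\frac{\mathrm{KL}(Z,X^{t+1})}\tau+J^{t+1}\le\frac{\mathrm{KL}(Z,X^t)}\tau+J^t-G^{t+1}-c_0\big(\|\Delta\|_Q^2+\rho\|r\|^2\big), \tag{9}$$

*where $c_0>0$ depends only on $M,\kappa,\nu,\varepsilon$.*

*Proof.* Let $\Sigma=-\langle g^t,\Delta\rangle$. Lemma 5 and (5) give $\|\Delta\|_Q^2\le2\varepsilon\Sigma$, so

$$\mathcal L(X^{t+1},V^{t+1},\lambda^t)\le\mathcal L(X^t,V^{t+1},\lambda^t)-(1-\varepsilon)\Sigma. \tag{10}$$

Since $\lambda^t+\rho r\in\partial h(V^{t+1})$, the subgradient inequalities for $F$ and $h$ yield

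$$P^*\ge\mathcal L(X^t,V^{t+1},\lambda^t)+\langle g^t,Z-X^t\rangle+\frac\rho2\|r\|^2 .$$

Combining this with (7) and (10),

$$\mathcal L(X^{t+1},V^{t+1},\lambda^t)-P^*\le\frac{\mathrm{KL}(Z,X^t)-\mathrm{KL}(Z,X^{t+1})}\tau+(M-1+\varepsilon)\Sigma-\frac\rho2\|r\|^2. \tag{11}$$

By step 3, the left side equals
$$G^{t+1}+\frac{\|\lambda^{t+1}-\lambda^*\|^2-\|\lambda^t-\lambda^*\|^2}{2\rho}.$$

Step 1 does not increase $\mathcal L$, and step 3 increases it by $\rho\|r+R\Delta\|^2$. By (10) and Young's inequality,

$$\mathcal L(X^{t+1},V^{t+1},\lambda^{t+1})-\mathcal L(X^t,V^t,\lambda^t)\le-\Big(1-3\varepsilon-\frac{2\varepsilon}\nu\Big)\Sigma+(1+\nu)\rho\|r\|^2 .$$

Add $\kappa$ times this inequality to (11). The coefficient of $\Sigma$ is negative by (8), and that of $\rho\|r\|^2$ is negative by the choice of $\nu$. □

The next two lemmas construct periodic runs. Fix $d\ge1$, let $n>2d$, and put $\theta_t=2\pi t/n$.

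A *wave* is a pair of $n$-periodic real sequences $(x_t,s_t)$ with $x_t>0$ and $x_{t+1}=x_t\omega(s_t)$, where $s_t$ is a trigonometric polynomial in $\theta_t$ of degree at most $d$. Write $\operatorname{av}$ for the average over a period and $\hat x_k=\operatorname{av}(x_te^{-ik\theta_t})$. For $1\le k\le d$ let

$$\zeta_k=e^{2\pi ik/n},\qquad c_k=1+\frac{\zeta_k}{\zeta_k-1}=\frac32-\frac i2\cot\frac{\pi k}n,\qquad m_k=\hat s_k\overline{\hat x_k}.$$

Decompose $m_k=e_k+c_k\sigma_k$ with $e_k,\sigma_k$ real, so that

$$\sigma_k=-2\tan(\pi k/n)\operatorname{Im}m_k,\qquad e_k=\operatorname{Re}m_k-\tfrac32\sigma_k .$$

Periodicity gives $\operatorname{av}(x(\omega(s)-1))=0$. Parseval's identity therefore yields

$$2\sum_{k=1}^de_k=\operatorname{av}\big(x(\omega(s)-1+s)\big)-\operatorname{av}(s)\operatorname{av}(x)-3\sum_{k=1}^d\sigma_k. \tag{12}$$

For two waves, we add their values of $m_k,e_k,\sigma_k$ and collect their Fourier coefficients in vectors $\mathbf x_k,\mathbf s_k\in\mathbb C^2$.

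**Lemma 7.** *Suppose the totals of two waves satisfy $e_k>0$ and $\operatorname{Im}m_k<0$ for $1\le k\le d$. Then there is a problem with $N=2n$, $C=+\infty$, and $h=\beta\|\cdot\|_1$ on which Algorithm 2, with $\tau=\rho=1$, has the periodic run*
$$X^t_{j,l}=x^{(j)}_{t+l},\qquad g^t_{j,l}=s^{(j)}_{t+l}\qquad(j=1,2,\ l\in\mathbb Z_n).$$
*No iterate is a solution, and*

$$\|Q\|\le\max_k\left(\frac{e_k}{\|\mathbf x_k\|^2}+\frac{4\|\mathbf s_k\|^2}{|c_k|\,|\operatorname{Im}m_k|}\right). \tag{13}$$

*Proof.* We have $\sigma_k>0$ and $m_k=\mathbf x_k^*\mathbf s_k$, where $*$ denotes the conjugate transpose. Define

$$\alpha_k=\frac{e_k}{\|\mathbf x_k\|^2},\qquad\mathbf y_k=\frac{\mathbf s_k-\alpha_k\mathbf x_k}{c_k},\qquad S_k=\frac{\mathbf y_k\mathbf y_k^*}{\sigma_k}.$$

Then $\mathbf x_k^*\mathbf y_k=\sigma_k$, and hence $(\alpha_kI+c_kS_k)\mathbf x_k=\mathbf s_k$.

Let $H$ and $S$ be the block circulant matrices with symbols $\alpha_kI$ and $S_k$ at frequency $k$, and the conjugate symbols at $-k$. Give $H$ the symbol $\alpha_1I$ at frequency $0$, and set all other symbols to zero. Both matrices are real and positive semidefinite. Take $A=(H/2)^{1/2}$ and $R=S^{1/2}$. Choose $Y$ constant in $l$ so that $2AY$ has the value $\alpha_1\mathbf x_0-\mathbf s_0$.

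As a function of $l$, the proposed $X^t$ has Fourier coefficients $\zeta_k^t\mathbf x_k$. Let $\lambda^t$ be the real vector with coefficients $(c_k-1)S_k^{1/2}\zeta_k^t\mathbf x_k$ for $1\le k\le d$, their conjugates at $-k$, and zero elsewhere. Then $\lambda^{t+1}=\lambda^t+RX^{t+1}$.

Choose $\beta>\max_t\|\lambda^t+RX^t\|_\infty$, so that step 1 always returns $V=0$. The gradient is
$$g^t=HX^t-2AY+R(\lambda^t+RX^t).$$
Its coefficients are $\mathbf s_0$ at frequency $0$, $\zeta_k^t\mathbf s_k$ for $1\le k\le d$, and zero beyond degree $d$. This verifies the run.

The iterates are cyclic shifts of one another, so they have equal objective values. All solutions share the same $AX$, whereas $AX^t$ is not constant because $\mathbf x_1\ne0$. Thus no iterate is optimal.

Finally, $Q=H+S$, $\alpha_k\|\mathbf x_k\|\le\|\mathbf s_k\|$, and $|c_k|\sigma_k\ge|\operatorname{Im}m_k|$. These give (13). □

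The next lemma uses a second wave to spread a positive sum $\sum_k e_k$ over all frequencies.

**Lemma 8.** *Consider waves with fixed $d$ and $n\to\infty$, and numbers $\gamma=\gamma_n>0$. Suppose that each $e_k/\gamma$ is bounded, each $\operatorname{Im}m_k/\gamma$ is bounded above, and $\liminf\sum_ke_k/\gamma>0$. Along a subsequence there are second waves $(x',s')$ with*

$$\max|s'|=O(n^{-1/2}),\qquad\hat x'_k\sim\gamma\sqrt n,\qquad\max x'=O(\gamma n^{3/4}),$$

*such that $(e_k+e_k')/\gamma$ has a positive limit and $\operatorname{Im}(m_k+m_k')\le-\gamma$, for $1\le k\le d$.*

*Proof.* Pass to a subsequence with $e_k/\gamma\to e_k^\infty$. Let $\bar e>0$ be the mean of these limits and put $a_k=2(\bar e-e_k^\infty)$, so that $\sum_k a_k=0$. Choose $b>0$ with $b/2\ge2+\sup_{k,n}\operatorname{Im}m_k/\gamma$, and set

$$v(\theta)=B\sin\theta+\sum_{k=1}^d(a_k\cos k\theta+b\sin k\theta).$$

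The integral of the sum from $0$ to $\theta$ is periodic and is $O(\theta^2)$ at $0$. For large $B$, therefore, $\int_0^\theta v$ lies between two positive multiples of $1-\cos\theta$.

Since $\log\omega(s)=-s+O(s^2)$, there is $\delta=O(1/n)$ such that $s'_t=n^{-1/2}v(\theta_t)+\delta$ satisfies $\sum_t\log\omega(s_t')=0$. This defines a wave, which we scale so that $\operatorname{av}(x')=\gamma\sqrt n$. It obeys

$$\log\frac{x_t'}{x_0'}=-\frac{\sqrt n}{2\pi}\int_0^{\theta_t}v+O(1).$$

Hence $x'$ concentrates on an arc of length of order $n^{-1/4}$ around $0$. This gives the claims about $\hat x_k'$ and $\max x'$.

It follows that $m_k'/\gamma\to\hat v_k$ and $\sigma'_k/\gamma\to0$. Since $\operatorname{Re}\hat v_k=a_k/2$ and $\operatorname{Im}\hat v_k\le-b/2$, the remaining claims hold. □

We can now prove the two directions of the criterion.

**Theorem 9.** *Every rule satisfying (4) is stable. If, in addition to Assumption 3, $h$ is Lipschitz, then each sufficiently small run satisfies*
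$$P\Big(\frac1T\sum_{t=1}^TX^t\Big)-P^*=O(1/T).$$

*Proof.* Choose $M\in[1,3/2)$ with $M>\omega''(0)/2$. By Taylor's formula, (6) and (8) hold for small $\varepsilon$.

By Lemma 6, $X^t$ and $\lambda^t$ are bounded, $\sum_tG^t<\infty$, and $RX^t-V^t\to0$. Lower semicontinuity of $h$ shows that every cluster point of $X^t$ is a solution.

Let $Z$ and $Z'$ be cluster points. Since $J^t$ does not depend on the chosen solution, (9) implies that $\mathrm{KL}(Z,X^t)-\mathrm{KL}(Z',X^t)$ converges. A subsequence tending to $Z$ shows that its limit is nonpositive, and one tending to $Z'$ shows that it is nonnegative. Along the first subsequence we then have $\mathrm{KL}(Z',X^t)\to0$. Thus $Z=Z'$, and $X^t$ converges.

For the averages $\bar X,\bar V$, step 3 gives
$$R\bar X-\bar V=\frac{\lambda^T-\lambda^0}{\rho T}=O(1/T).$$
Convexity and $\sum_t G^t<\infty$ then give $F(\bar X)+h(\bar V)\le P^*+O(1/T)$. The Lipschitz property finishes the proof. □

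**Theorem 10.** *Suppose that either*

*(a) $\omega(s)<e^{-s}$ for values of $s$ arbitrarily close to $0$, or*

*(b) $\omega''(0)>3$.*

*Then, for every $\varepsilon>0$, some problem with $C=+\infty$ and $h=\beta\|\cdot\|_1$ has an $\varepsilon$-small periodic run containing no solution. The problem, its dimension, and the starting point depend on $\varepsilon$.*

*Proof.* We may assume $-2\le\omega'\le-1/2$ on $[-\varepsilon,\varepsilon]$. In each case we construct a wave to which Lemmas 8 and 7 apply. We then check that the gradients are at most $\varepsilon$ in absolute value and that $\|Q\|\max X^t\to0$, which gives (5).

*Case (a).* Let $f(s)=s+\log\omega(s)$, so $f(s)=O(s^2)$. Choose $|s_*|\le\varepsilon/2$ with $f(s_*)<0$.

Consider the function equal to $s_*$ on a fraction $\alpha$ of the circle and to $-\alpha s_*/(1-\alpha)$ elsewhere. It has mean zero. The mean of $f$ along it is $\alpha f(s_*)+O(\alpha^2)$, which is negative for small $\alpha$. A Fejér mean $v$ of sufficiently high degree $d$ therefore satisfies
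$$|v|\le|s_*|,\qquad\operatorname{av}(v)=0,\qquad\operatorname{av}(\log\omega(v))<0.$$

For large $n$ there is $\delta_n\in[-|s_*|,0)$ such that $s_t=v(\theta_t)+\delta_n$ satisfies $\sum_t\log\omega(s_t)=0$. Since $\log\omega$ is Lipschitz, $\limsup\delta_n<0$. Normalize the resulting wave by $\operatorname{av}(x)=1$. Then $|s_t|\le\varepsilon$, $m_k=O(1)$, and $\sigma_k=O(1/n)$.

On $[-\varepsilon,\varepsilon]$, $|\omega(s)-1+s|$ is at most a constant times $s(1-\omega(s))$. Summation by parts gives
$$\operatorname{av}\big(xs(1-\omega(s))\big)=\operatorname{av}\big(x_t(s_t-s_{t-1})\big)=O(1/n).$$
Thus (12) reads $2\sum_k e_k=-\delta_n+O(1/n)$, and Lemma 8 applies with $\gamma=1$.

The second differences of $\log x_t$ are $O(1/n)$. Hence $x_t$ stays comparable to its maximum for $\sqrt n$ steps, and $\max x=O(\sqrt n)$. For the pair of waves, $\max X^t=O(n^{3/4})$, while $\|\mathbf x_k\|^2$ and $|c_k|$ are of order $n$. By (13), $\|Q\|=O(1/n)$, as required.

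*Case (b).* Put $M=\omega''(0)/2>3/2$, $\eta=2\pi/n$, and $\psi(\theta)=L\cos^{2d}(\theta/2)$ with $L>0$. For $1\le k\le d$, the Fourier coefficients $\hat\psi_k$ of $\psi$ are positive. By the exponential series, so are the coefficients $\xi_k$ of $e^\psi$.

Take $s_t=-\eta\psi'(\theta_t)+\delta$. Since $\log\omega(s)=-s+(M-\frac12)s^2+o(s^2)$, we obtain a wave with

$$\delta=(M-\tfrac12)\eta^2\operatorname{av}(\psi'^2)+o(\eta^2),\qquad\log x_t=\psi(\theta_t)+O(\eta).$$

Then $m_k=-i\eta k\hat\psi_k\xi_k+O(\eta^2)$. It follows that $e_k=O(\eta^2)$ and

$$2\sum_k\sigma_k=2\eta^2\sum_kk^2\hat\psi_k\xi_k+o(\eta^2)=\eta^2\operatorname{av}(\psi'^2e^\psi)+o(\eta^2).$$

By (12),

$$\frac2{\eta^2}\sum_ke_k\to(M-\tfrac32)\operatorname{av}(\psi'^2e^\psi)-(M-\tfrac12)\operatorname{av}(\psi'^2)\operatorname{av}(e^\psi). \tag{14}$$

As $d\to\infty$ with $L$ fixed, $\operatorname{av}(e^\psi)\to1$. Substituting $\theta=2w/\sqrt d$ and using dominated convergence,

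$$\frac{\operatorname{av}(\psi'^2e^\psi)}{\operatorname{av}(\psi'^2)}\to\frac{\int w^2e^{-2w^2}\exp(Le^{-w^2})\,dw}{\int w^2e^{-2w^2}\,dw}.$$

The right side tends to infinity with $L$. We can therefore fix $L$, and then $d$, so that the limit in (14) is positive.

Lemma 8 now applies with $\gamma=\eta^2$. For the pair of waves, $\max X^t=O(1)$, $\|\mathbf x_k\|$ is bounded below, the gradients are $O(n^{-1/2})$, and $|\operatorname{Im}m_k|$ is of order $1/n$. Again (13) gives $\|Q\|=O(1/n)$. □

Theorems 9 and 10 together give the main result.

**Theorem 11.** *A rule with $\omega''(0)\ne3$ is stable if and only if it satisfies (4).*

## 4. Applications to Existing and New Updates

### 4.1. Familiar Rules

| Rule | $\omega''(0)$ | Conclusion |
|---|---|---|
| $1-s$ | $0$ | unstable |
| $(1-s/a)^a$, $a>0$ | $1-1/a$ | unstable |
| $(2-s)/(2+s)$ | $1$ | unstable |
| $e^{-s}$ | $1$ | stable (compare [11, 12]) |
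| $1/(1+s)$ | $2$ | stable |
| $(1+s/a)^{-a}$, $a>0$ | $1+1/a$ | stable for $a>1/2$, unstable for $a<1/2$ |

The third line uses $\log\frac{2-s}{2+s}=-s-s^3/12+O(s^5)$.

### 4.2. CT Reconstruction with $L_1$ Regularization

The cycles of Theorem 10 use large singular matrices and special starting points. Moreover, the scheme of [1] has state-dependent steps, so that theorem does not apply to it. We treat it directly.

Let $A,Y\ge0$, $C=+\infty$, $h=\beta\|\cdot\|_1$, and $c=\lambda^t/\rho-V^{t+1}$. The $X$-update is not written out in [1]. We use its surrogates with the weights $w_1=w_2=1/2$ of its other examples, and split $R$ and $c$ into positive and negative parts. This gives (2) with

$$\begin{aligned}U&=2A^TY+\rho|R|^T(|R|X+|c|),\\ D&=2A^TAX+2\rho\big[(R^+)^T(R^+X+c^+)+(R^-)^T(R^-X+c^-)\big].\end{aligned} \tag{15}$$

Step 2 of Algorithm 2 is replaced by $K$ such updates, starting from $X^t$.

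Take $R=(1,-2,1)$ and $\beta=2$. With $x=X_1$, $y=2X_2$, and $z=X_3$, let

$$F=\frac{(\Lambda x+a(y+z)-1)^2}{2\Lambda}+W^2(y+z-1)^2+\Big(\frac yW-W\Big)^2. \tag{16}$$

The constants $a\in(3/2,2)$ and $\Lambda\ge16$ are fixed below, and $W$ is large. Here $A,Y\ge0$ and $A$ is invertible. Start from the uniform image $X^0=(1/3,1/3,1/3)$ with $\lambda^0=0$, and let $\rho\le W^{-4}$. Throughout, we allow entrywise perturbations of $A,Y,X^0,\lambda^0$ of size at most $W^{-4}$ that keep $A,Y\ge0$.

In this example, $y$ and $z$ drive an oscillation of the multiplier. Concavity of the logarithm lets that oscillation suppress $x$, and brief recoveries of $x$ keep the oscillation going.

Put $q_t=-\lambda^t-\rho(RX^t-V^{t+1})$. Steps 1 and 3 give

$$q_{t+1}=\operatorname{proj}_{[-2,2]}\big(q_t-\rho R(2X^{t+1}-X^t)\big),\qquad RX=x-y+z, \tag{17}$$

and $\rho c=-q_t-\rho RX^t$.

While the iterates are bounded, (15) multiplies each of $y,z$ by a factor
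$$\frac{2W^2+O(1)}{2W^2(y+z)+O(1)},$$
and it maps $x$ into $(0,4/\Lambda]$. By induction, $x\le1$ and $y+z=1+O(W^{-2})$ at all inner steps. The partial derivatives of $\mathcal L$ in $y$ and $z$ are then bounded, and their difference is $2(q_t-1)+O(W^{-2})$. Hence one inner step satisfies

$$\log\frac{z^{\rm new}}{y^{\rm new}}=\log\frac zy+\frac{q_t-1+O(W^{-2})}{W^2},\qquad x^{\rm new}=x\,\frac{1+|q_t|+O(W^{-2})}{\Lambda x+a+2q_t^-+O(W^{-2})}. \tag{18}$$

These estimates are uniform in $K$, $\rho$, and the perturbations.

Give each inner step the duration $\rho/K$, and define

$$u=\frac{\rho W^2}K\log\frac zy,\qquad\ell=\frac\rho K\log x,\qquad b=a-1,\qquad\phi(q)=\log\frac{1+|q|}{a+2q^-}.$$

The function $\phi$ has the sign of $q-b$.

**Lemma 12.** *Consider runs with $W\to\infty$, arbitrary $K$, and $\rho\le W^{-4}$, observed from outer iterates at which $(q,u,\ell)$ converges. A subsequence converges locally uniformly to a Lipschitz path. There is a function $0\le\xi\le4/\Lambda$ such that, almost everywhere:*

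1. *$\dot u=q-1$.*
2. *Where $u\ne0$ and $q>-2$, $\dot q=-\operatorname{sgn}u-\xi$, except that $q$ remains at $2$ after reaching it for as long as $u<0$.*
3. *$\ell\le0$ and $\dot\ell\le\phi(q)$. Where $\ell<0$, $\dot\ell=\phi(q)$ and $\xi=0$.*
4. *On any open interval where $\ell=0$ and $q>b$, $\xi=(q-b)/\Lambda$.*

*Proof.* By (17) and (18), the linear interpolants are uniformly Lipschitz. Apply the Arzelà–Ascoli theorem, and let $\xi$ be a weak-* limit of the values of $x$ at the outer iterates.

Where the limit has $u\ne0$, we have $z-y\to\operatorname{sgn}u$, because $\rho W^2\to0$. Where it has $\ell<0$, we have $x\to0$. Both limits are locally uniform, so (17) and (18) give claims 1–3.

On a compact subinterval as in claim 4, (18) becomes
$$\frac1{x^{\rm new}}=\frac{a+o(1)}{1+q}\cdot\frac1x+\frac{\Lambda+o(1)}{1+q},$$
a uniform contraction in $1/x$. A time interval of length $\delta$ contains about $\delta K/\rho$ steps, whereas $\log(1/x)=o(K/\rho)$. The initial value is therefore forgotten, and at the end of the interval
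$$x=(q-b)/\Lambda+O(\delta)+o(1).$$
Let $\delta\to0$. □

Define
$$E=|u|+\tfrac12(q-1)^2,\qquad\Phi(q)=\int_b^q\phi,\qquad b'=b+\tfrac13(1-b).$$
We have $\Phi(2)-\Phi(0)=2\log(a_0/a)$, where $a_0=3\sqrt3/e\approx1.91$. Fix $a<a_0$ so close to $a_0$ that

$$0<2\big(\Phi(2)-\Phi(0)\big)<\Phi(b'). \tag{19}$$

For small $\eta>0$, the set

$$\mathcal K=\{(q,u,\ell):u>0,\ |q-\tfrac12|\le\eta,\ |E-\tfrac12|\le\eta,\ |\ell+\Phi(q)|\le\eta\}$$

is compact and lies in $\{\ell<0\}$.

**Lemma 13.** *One can fix $\eta$, and then $\Lambda$, so that every path of Lemma 12 starting in $\mathcal K$ or at the origin reaches the interior of $\mathcal K$ at a positive time. For a start in $\mathcal K$, we have $b\le q<b'$ at all intermediate times with $\ell=0$.*

*Proof.* Except while $q$ rests at $2$, $\dot E=(1-q)\xi$. Such a rest lowers $E$ to $1/2$. Since $E$ stays near $1/2$ below, $u$ crosses zero transversally.

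Start at $(q_{\rm in},u_{\rm in},\ell_{\rm in})\in\mathcal K$ with energy $E_{\rm in}$, and put $r=\sqrt{2E_{\rm in}}$. While $\ell<0$, the motion is explicit. The variable $q$ falls at unit speed to $1-r$, rises to $\bar q=\min\{2,1+r\}$, rests for time $(E_{\rm in}-\frac12)^+$, and falls again. During this second fall, $\ell=\Psi-\Phi(q)$, where

$$\Psi=\ell_{\rm in}+\Phi(q_{\rm in})+2\Phi(\bar q)-2\Phi(1-r)+\phi(2)(E_{\rm in}-\tfrac12)^+ .$$

By (19), $0<\Psi<\Phi(b')$ throughout $\mathcal K$ if $\eta$ is small. Since $\ell$ decreases for $q<b$ and increases for $q>b$, it first reaches zero during the second fall, at some $q\in(b,b')$.

It then remains zero until $q=b$. Meanwhile $\xi=(q-b)/\Lambda$, so $E$ gains an amount in $(0,1/\Lambda)$. Afterwards $\ell=-\Phi(q)$. When $q=1/2$, therefore,
$$\min\{E_{\rm in},\tfrac12\}<E<\tfrac12+1/\Lambda.$$
This point is interior to $\mathcal K$ if $\Lambda>1/\eta$.

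From the origin, $q$ rises to $2-O(1/\Lambda)$ and then falls, with speed $1+O(1/\Lambda)$ and $E=\frac12+O(1/\Lambda)$. When $q$ first equals $b$, we have $\ell=-\Phi(0)$. The time integral of $\phi(q)$ over the following interval with $q>b$ is $2\Phi(2)+O(1/\Lambda)$. By (19), this exceeds $\Phi(0)$ for large $\Lambda$. Thus $\ell=0$ when $q$ returns to $b$, and the path is interior to $\mathcal K$ at $q=1/2$. □

**Theorem 14.** *There are $a,\Lambda,W$ with the following property. For problem (16) and the stated start, including the allowed perturbations, the unique solution $X^*$ is positive. Nevertheless, for every $0<\rho\le W^{-4}$ and every fixed $K\ge1$, ADMM with $K$ inner updates (15) satisfies*
$$X_1^t\le\tfrac12X_1^*\qquad\text{for all large }t.$$
*In particular, neither the iterates nor their averages have an optimal cluster point.*

*Proof.* As $W\to\infty$, the linear system $RX=0$, $\nabla F(X)=R^Tq$ tends, after elementary row operations, to the nonsingular system
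$$x-y+z=0,\qquad y+z=1,\qquad q=1,\qquad\Lambda x=q-b.$$
Its solution is positive and has $|q|<2$. For large $W$ the original system thus gives the KT point, and $X_1^*\to(1-b)/\Lambda$.

We claim that the following hold for large $W$, uniformly in $\rho$, $K$, and the perturbations.

1. The scaled run enters $\mathcal K$ at an outer iterate.
2. Each outer iterate in $\mathcal K$ is followed by a later one in $\mathcal K$, and $x\le(b'-b)/\Lambda$ in between.

Otherwise, take a sequence of violations with $W\to\infty$ and extract a limit by Lemma 12. By Lemma 13, the limit reaches the interior of $\mathcal K$. Hence the approximating runs eventually do so too.

Only the bound on $x$ remains. Enclose the times with $\ell=0$ in a slightly larger closed interval on which $0<q<b'$. Outside it, $x\to0$ uniformly. Inside it, (18) preserves the inequality $x\le(b'-b)/\Lambda$ for large $W$. This contradiction proves the claim.

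Since $b'-b=(1-b)/3$, the theorem follows. □

Multiplying the objective, $\lambda^0$, and $\rho$ by the same constant leaves the iterates $X^t$ unchanged. Every prescribed $\rho$ therefore fails on a rescaled example.

### 4.3. A Convergent Update That Selects Its Step Size

Theorem 11 suggests adding a common term to $U_j$ and $D_j$ so that the numerator in (2) stays constant. Let $\tilde Q=2|A|^T|A|+\rho|R|^T|R|$.

**Algorithm 15.** Run Algorithm 2 with $\omega(s)=1/(1+s)$ and any initial $\tau$. Before each $X$-update, halve the current $\tau$ until
$$\tau\max\{\|g^t\|_\infty,\|\tilde QX^t\|_\infty\}\le1/12 .$$

**Theorem 16.** *Under Assumption 3, for every $\rho>0$ and every positive feasible start, $\tau$ is halved finitely often and $X^t$ converges to a solution of (1). If $h$ is Lipschitz, the averages have objective error $O(1/T)$.*

*Proof.* The surrogate inequality of [3] gives
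$$\|\Delta\|_Q^2\le\sum_j(\tilde QX)_j\Delta_j^2/X_j.$$
Hence (5) holds with $\varepsilon=1/12$. Conditions (6) and (8) hold with $M=1$, $\kappa=1/5$, and $\nu=1$.

Let $\tau_t$ be the value used in step $t$. By Lemma 6 and $J^t\ge0$, the quantity $\mathrm{KL}(X^*,X^t)+\tau_{t-1}J^t$ is nonincreasing. Thus $X^t$ is bounded and $\|\lambda^t\|=O(\tau_{t-1}^{-1/2})$.

Since $g^t$ is a Lipschitz function of $(X^t,\lambda^t)$, the tested quantity at $\tau=\tau_{t-1}$ is $O(\tau_{t-1}^{1/2})$. Halving therefore stops once $\tau$ is small enough. Theorem 9 applies to the rest of the run. □

No sign or rank condition on $A$ is needed. The theorem also covers the dual support vector machine with its intercept constraint, which is dropped in [1]. For this, take the label vector and the all-ones vector as the rows of $R$, and let $h(V)=-V_2$ if $V_1=0$ and $+\infty$ otherwise.

## 5. Conclusion

Monotone descent does not make a multiplicative update safe inside ADMM. For $C^2$ rules with $\omega''(0)\ne3$, stability is equivalent to (4). The surrogate scheme (15) can fail robustly with any fixed number of inner iterations, while holding its numerator constant, as in Algorithm 15, gives convergence with one.

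Two questions remain open here. The first is the borderline case $\omega''(0)=3$, which contains the square-root rule $(1+2s)^{-1/2}$. The second is whether Theorem 14 has an analogue for first differences. We have not compared running times numerically.
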